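# Existence of Consistent Policies for Human-Machine Interaction Processes via a Parity Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

The AREA algorithm of Zheng and de Veciana alternates between fitting a maximum causal entropy model of a human and optimizing an entropy-regularized machine policy. Its target is a *consistent* policy, one that is optimal for the model fitted to its own data. We ask whether that target exists. It need not: the fitted model is a discontinuous function of the policy, and there is a two-step binary interaction with no consistent policy at any regularization strength. Our main result is that such failures are exceptional. For every horizon, set of moment-matching features and reward, almost every human admits a consistent policy, and every human with full support admits arbitrarily accurate approximate ones. The proof combines resolution of singularities with a parity count. It relies on entropy regularization, and the result is false for a greedy machine with uniform exploration. Finally, finding an $\varepsilon$-consistent policy is PPA-hard for every $\varepsilon<1/2$, with two steps and two machine actions. For $\varepsilon=1/2$ that problem is trivial.

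## 1 Introduction

A machine that learns about people by interacting with them shapes its own data. Zheng and de Veciana [1] address this with the AREA algorithm. The machine measures the moments of some features under its current policy, fits the human model of maximum causal entropy with those moments, re-optimizes, and repeats. They prove convergence when the features recover the human, or recover it along a single rewarded path, and they study a variant with an extra constraint. We ask a prior question: *for general features, does AREA have a fixed point at all?* Three difficulties arise.

*What a moment reveals depends on the policy.* Suppose the machine records how often it makes an offer. If offers ignore the user's earlier behavior, this frequency says nothing about the user. If they depend on that behavior, however slightly, the exact frequency is informative. The number of independent constraints therefore changes with the policy, and the estimate jumps. Brouwer's theorem does not apply.

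*Features and rewards are not generic.* A standard remedy for such jumps is to perturb the constraints. But features are chosen for their meaning and structure, and AREA is tractable in [1] because they are decomposable or path-based. We want a theorem that holds for every choice the designer can make, with genericity required only of the unknown human.

*Existence need not come with an algorithm.* Even when each iteration is cheap and approximate fixed points exist, they may be hard to find.

*Contributions.* We give an instance, within the tractable class of [1], that has no consistent policy (Theorem 1). We prove that for arbitrary features and reward, consistent policies exist outside a closed null set of humans, and approximate ones exist for all humans with full support (Theorem 2). This follows from a general theorem on analytic families of subspaces of varying dimension (Theorem 3). We show that neither full support nor the regularized form of the machine's response can simply be dropped (Theorem 4). Finally, we prove PPA-hardness at the optimal approximation threshold (Theorem 5). Proofs of the theorems are in the appendices.

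## 2 Problem Formulation

We use the model of [1], with exact moments and equality features. At each time $t=1,\dots,T$ the machine picks $m_t\in\mathcal M$ and then the human picks $h_t\in\mathcal H$. Both sets are finite. Let $\Omega$ be the set of paths $\omega=(h^T,m^T)$. A human and a machine policy are identified with their causally conditioned distributions
$$P(\omega)=\prod_t P(h_t\mid h^{t-1},m^t),\qquad Q(\omega)=\prod_t Q(m_t\mid h^{t-1},m^{t-1}).$$
A path has probability $P(\omega)Q(\omega)$.

Humans are exactly the nonnegative vectors in $\mathbb R^\Omega$ such that, for each $t$, the sum over $h_{t+1},\dots,h_T$ is independent of $m_{t+1},\dots,m_T$, and equals $1$ when $t=0$. These conditions are affine. Let $V$ be the direction space of the affine space they define, and let $\Pi$ be the orthogonal projection onto $V$. Every policy satisfies $\Pi Q=0$, because $\sum_\omega P(\omega)Q(\omega)=1$ for all $P$.

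The humans with full support form a bounded open subset $\mathcal P$ of the affine space. "Almost every" refers to Lebesgue measure on $\mathcal P$. The true human is $P^*$.

### 2.1 Human model estimation

Fix features $f_1,\dots,f_d:\Omega\to\mathbb R$. A feature is *decomposable* if it has the form $\sum_t f_t(h_t,m_t)$. It is *path-based* if it is a multiple of the indicator of one path.

**Definition 1 (Estimate).** For a policy $Q$ with full support, $\hat P(Q)$ is the human $P$ that maximizes the causal entropy
$$-\sum_\omega Q(\omega)P(\omega)\log P(\omega)$$
subject to $E_{PQ}[f_i]=E_{P^*Q}[f_i]$ for all $i$.

The maximizer is unique by strict concavity. With products and logarithms taken coordinatewise, put
$$L_Q=\operatorname{span}\{\Pi(Qf_1),\dots,\Pi(Qf_d)\},\qquad s_Q(p)=\Pi(Q\log p).$$

**Lemma 1.** *Let $P^*\in\mathcal P$. Then $\hat P(Q)\in\mathcal P$, and $p\in\mathcal P$ equals $\hat P(Q)$ if and only if*
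$$s_Q(p)\in L_Q\quad\text{and}\quad P^*-p\perp L_Q. \tag{1}$$

*Proof.* From a feasible point with a zero coordinate, moving toward $P^*$ raises the entropy at an infinite rate. So the maximizer lies in $\mathcal P$. The second condition in (1) is feasibility. The first is the Lagrange condition, since the gradient of the entropy along $V$ is $-s_Q(p)$. ∎

### 2.2 Machine optimization

Fix a reward $r:\Omega\to\mathbb R$ and $\gamma>0$.

**Definition 2 (Response).** $\hat Q(P)$ is the policy that maximizes $E_{PQ}[\gamma r-\log Q]$.

By [1, 2], it is computed backward from $v(h^T,m^T)=\gamma r(h^T,m^T)$ by
$$u(h^{t-1},m^t)=\sum_{h_t}P(h_t\mid h^{t-1},m^t)\,v(h^t,m^t),\qquad v(h^{t-1},m^{t-1})=\log\sum_{m_t}e^{u(h^{t-1},m^t)},$$
and it plays $m_t$ with probability proportional to $e^{u(h^{t-1},m^t)}$. Thus $\hat Q$ is real analytic on $\mathcal P$. By induction, the values of $u$ at a given time differ by at most $\gamma(\max r-\min r)$. Hence there is $c_0>0$ with
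$$\hat Q(P)(\omega)\ge c_0\quad\text{for all }P\in\mathcal P,\ \omega\in\Omega. \tag{2}$$

### 2.3 Closing the loop: consistent policies

One AREA iteration is the map $\Psi(Q)=\hat Q(\hat P(Q))$.

**Definition 3 (Consistency).** A policy $Q$ with full support is *consistent* if $\Psi(Q)=Q$. It is *$\varepsilon$-consistent* if, after every history, the action distributions of $Q$ and $\Psi(Q)$ are within $\varepsilon$ in total variation.

## 3 Related Work

*Models fitted to their own data:* Berk–Nash equilibria [3] and performatively stable points [4] also require a decision to be optimal for a model fitted to the data it generates. Their existence follows from Brouwer's or Kakutani's theorem, under continuity properties that $\hat P(Q)$ lacks. Equilibria with maximum entropy beliefs are studied by Spiegler [5] and, in extensive-form games, by Park [6].

*Incomplete markets:* The closest mathematical precedent is in economics. Hart [7] showed that an equilibrium can fail to exist because the rank of an asset return matrix depends on prices. Theorem 1 is an analogue of his example. Duffie and Shafer [8] proved generic existence by treating the span of that matrix as an unknown in a Grassmannian. The mod 2 vector bundle form of the argument is due to Husseini, Lasry and Magill [9] and Hirsch, Magill and Mas-Colell [10]. We use both ideas.

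These general existence theorems perturb the matrix itself, or impose a transversality condition on it [11]. Here the matrix $(\Pi(\hat Q(p)f_i))_i$ is fixed and may be arbitrarily degenerate, and the generic parameter $P^*$ does not enter it. The new step is to find a component of the resulting singular space on which the parity count is odd.

*Complexity:* Computing performatively stable points is PPAD-complete [12], and PPAD-based lower bounds are known for Berk–Nash equilibria [13]. We obtain hardness for the class PPA [14], which contains PPAD and is believed to be larger. We reduce from 2D-Tucker [15]. The link between PPA and non-orientable spaces such as the Möbius band is due to Grigni [16] and Deng et al. [17]. We also use a circuit construction of Fearnley et al. [18].

## 4 An Interaction with No Consistent Policy

**Theorem 1.** *Let $T=2$ and $\mathcal H=\mathcal M=\{0,1\}$. Let the human ignore the machine and answer with independent Bernoulli$(\theta)$ bits, where $\theta\in(0,1)$ and $\theta\neq1/2$. Let $r=m_2h_2$. Take as features $r$, the action $m_2$, and the indicators of the eight paths with $h_2=1$.*

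*Then for every $\gamma>0$ there is no consistent policy. Started from the uniform policy, AREA enters a cycle of period two in which every second estimate equals $P^*$.*

The optimal policy for this human uses no feedback. Without feedback the feature $m_2$ is uninformative, and the estimate attributes memory to the human. The machine then uses feedback, learns that the human has no memory, and stops using it.

*Remark:* All features here are decomposable or path-based. The modified algorithm in [1] adds a step-dependent inequality constraint to obtain monotonicity. Its analysis presupposes that the constrained problem is feasible. In this instance it is infeasible the first time the constraint is added (Appendix A).

## 5 Existence of Consistent Policies

### 5.1 Main result

**Theorem 2.** *Fix any $T$, $\mathcal H$, $\mathcal M$, features, reward and $\gamma>0$.*

*(a) There is a relatively closed null set $\mathcal N\subset\mathcal P$ such that every $P^*\in\mathcal P\setminus\mathcal N$ admits a consistent policy. If $\dim L_Q$ is the same for all $Q$ with full support, $\mathcal N$ can be taken empty.*

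*(b) Every $P^*\in\mathcal P$ admits an $\varepsilon$-consistent policy for every $\varepsilon>0$.*

The dimension of $L_Q$ is constant when $T=1$, since then $\Pi(Qf)=Q\,\Pi f$. So the horizon in Theorem 1 is the smallest possible.

By Lemma 1, we seek a model $p$ that satisfies (1) with $Q=\hat Q(p)$. The following theorem supplies it.

**Theorem 3.** *Let $\mathcal P$ be a bounded open subset of an affine space with finite-dimensional Euclidean direction space $V$. Let $s,a_1,\dots,a_d:\mathcal P\to V$ be real analytic, with each $a_i$ bounded, and put $L(p)=\operatorname{span}\{a_i(p)\}$. Assume:*

*(A1) $s$ has exactly one zero $U$, and its derivative at $U$ is invertible.*

*(A2) For every compact $C\subset\mathcal P$ and every $B\in\mathbb R$, the points $p$ with $\langle s(p),p-y\rangle\le B$ for some $y\in C$ lie in a compact subset of $\mathcal P$.*

*Then for every $y\in\mathcal P$ outside a relatively closed null set there is $p\in\mathcal P$ with*
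$$s(p)\in L(p)\quad\text{and}\quad y-p\perp L(p).$$
*If $\dim L(p)$ is constant, this holds for every $y\in\mathcal P$.*

Nothing is assumed about where or how the dimension of $L(p)$ drops. The proof starts from the solutions of $s=\sum_i\lambda_ia_i$ with $\lambda$ small. They single out an analytic component whose dimension equals the generic dimension of $L$ along it. After this component is desingularized, $L$ extends to a vector bundle on it. One section of the bundle has exactly one zero. Parity then forces a zero of the section that measures the moment mismatch.

### 5.2 Role of the assumptions

For two machine actions and $\eta\in(0,1/2)$, call a response rule *$\eta$-greedy* if it keeps all action probabilities in $[\eta,1-\eta]$ and, at the last step, gives probability $1-\eta$ to an action with strictly higher estimated reward.

**Theorem 4.** *There are instances with $T=2$ and binary actions in which the following hold.*

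*(a) For a human without full support and any $\gamma>0$, no policy is $\varepsilon$-consistent for $\varepsilon<\frac12\tanh(\gamma/8)$.*

*(b) If $\hat Q$ is replaced by an $\eta$-greedy rule, a nonempty open set of humans in $\mathcal P$ admits no consistent policy.*

*Remark:* In [1] the entropy term is motivated by robustness, exploration and engagement. Theorems 2 and 4(b) give it a further role. It makes the response analytic, which guarantees generic consistency. Exploration alone does not.

## 6 Complexity of Finding a Consistent Policy

An instance consists of rational tables, written in binary, for $P^*$, the features and the reward.

**Theorem 5.** *For every fixed $\varepsilon\in(0,1/2)$, finding an $\varepsilon$-consistent policy is PPA-hard. This holds even when:*

- *$T=2$, $|\mathcal M|=2$ and $\gamma=1$;*
- *the human has full support and ignores the machine;*
- *every feature is decomposable or path-based, and the reward is a decomposable feature;*
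- *a solution of polynomial bit length is guaranteed to exist.*

The threshold is sharp, since with two actions the uniform policy is always $\frac12$-consistent. Unless PPA = PPAD, there is no polynomial-time reduction of this problem to computing approximate Brouwer fixed points or Nash equilibria. In this sense the parity argument behind Theorem 2 is unavoidable.

The reduction uses just one constraint that can become vacuous. It depends on two policy coordinates $(w_1,w_2)$ only through the line they span. Replacing the origin of a disc by the set of lines through it produces a Möbius band, and we embed the Tucker instance in that band.

## 7 Conclusions

The fixed point that AREA seeks can fail to exist. For every choice of features and reward, it exists for almost every human. Approximate fixed points exist for all humans with full support, but are PPA-hard to find.

Our results concern exact moments and equality features, and they do not assert that the iteration converges. We leave open whether the search problem lies in PPA, and whether hardness persists for polynomially bounded rewards. The rewards in our reduction have polynomial bit length but exponential magnitude.

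## A Proof of Theorem 1

The reward is a sum of path features, so it adds no constraint. For a model $P$, let $a_i=P(h_1=1\mid m_1=i)$. The path features say that, given $m_1=i$ and either value of $m_2$, the response $h_2=1$ has probability
$$b_{i1}=\frac{\theta^2}{a_i}\ \text{ after }h_1=1,\qquad b_{i0}=\frac{\theta(1-\theta)}{1-a_i}\ \text{ after }h_1=0.$$
So the model is determined by $(a_0,a_1)$.

The two outcomes with $h_2=0$ have probabilities $a_i-\theta^2$ and $1-a_i-\theta(1-\theta)$, whose sum is fixed. With no further constraint, the entropy is maximal when they are equal. This happens at
$$a_i=a^\circ:=\theta+(1-\theta)(\tfrac12-\theta)\neq\theta.$$

Put $\Delta_i=Q(m_2=1\mid m_1=i,h_1=1)-Q(m_2=1\mid m_1=i,h_1=0)$. The feature $m_2$ imposes
$$\sum_iQ(m_1=i)\,\Delta_i\,(a_i-\theta)=0. \tag{3}$$
The response plays $m_2=1$ with log-odds $\gamma b_{ih}$. Its $\Delta_i$ therefore has the sign of $b_{i1}-b_{i0}$, which is the sign of $\theta-a_i$.

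Suppose $Q$ is consistent. Each term of (3) is then negative unless $a_i=\theta$. Hence $a_0=a_1=\theta$ and $\Delta_0=\Delta_1=0$. But then (3) is vacuous and the estimate has $a_i=a^\circ$, a contradiction.

Now start from any policy with $\Delta_0=\Delta_1=0$. The estimate is $(a^\circ,a^\circ)$. The response $Q^{(1)}$ is symmetric in $m_1$ and has $\Delta_0=\Delta_1\ne0$. So (3) becomes $a_0+a_1=2\theta$, and symmetry and strict concavity give the estimate $P^*$. The response to $P^*$ again has $\Delta_0=\Delta_1=0$. ∎

*The modified algorithm.* The extra constraint of [1] requires $E_{PQ^{(1)}}[\gamma r-\log Q^{(1)}]$ to be at least its value at $(a^\circ,a^\circ)$. Given the path features, this quantity is affine in $(a_0+a_1)/2$. Its slope is the entropy of $m_2$ after $h_1=1$ minus the entropy of $m_2$ after $h_1=0$. Binary entropy decreases in positive log-odds, so the slope has the sign of $a^\circ-\theta$. The constraint therefore fails whenever $a_0+a_1=2\theta$.

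## B Proof of Theorem 3

We use two standard facts.

**Resolution of singularities** ([19]; [20, §13]). If $Z$ is a closed analytic subspace of a real analytic manifold, there are a real analytic manifold $X$ and a proper analytic map $\pi:X\to Z$ that is an isomorphism over the smooth points of $Z$. The components of $X$ may have different dimensions.

**Parity.** Let $\sigma_t$, $t\in[0,1]$, be a smooth homotopy of sections of a rank-$\rho$ vector bundle over a $\rho$-manifold without boundary. Suppose all zeros of all $\sigma_t$ lie in one compact set. If $\sigma_0$ has exactly one zero and that zero is transversal, then $\sigma_1$ has a zero. Otherwise a generic perturbation with fixed ends would vanish on a compact 1-manifold with one boundary point.

Let $D=\dim V$.

**Step 1: a base point.** Put $s_\lambda=s-\sum_i\lambda_ia_i$. Since $\mathcal P$ and the $a_i$ are bounded, (A2) also holds for $s_\lambda$, uniformly over $|\lambda|\le1$. In particular, the zeros of these maps lie in one compact set. By (A1), they can accumulate only at $U$ as $\lambda\to0$.

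The implicit function theorem now gives an open ball $\Lambda$ about $0$, inside the unit ball, with the following property. For $\lambda\in\Lambda$, the map $s_\lambda$ has exactly one zero $p(\lambda)$ in all of $\mathcal P$. This zero is analytic in $\lambda$, and the derivative of $s_\lambda$ is invertible there.

Choose $\lambda^\circ\in\Lambda$ maximizing $\dim L(p(\lambda))$. Call the maximum $\rho$ and put $p^\circ=p(\lambda^\circ)$. If $\rho=0$, then $L(U)=0$ and $p=U$ works for every $y$. Otherwise, reorder the $a_i$ so that $a_1(p^\circ),\dots,a_\rho(p^\circ)$ is a basis of $L(p^\circ)$.

**Step 2: the base point is smooth.** Let $\mathrm{Gr}$ be the Grassmannian of $\rho$-dimensional subspaces of $V$. Consider the analytic subspace
$$Z=\{(p,W)\in\mathcal P\times\mathrm{Gr}:\ s(p),a_1(p),\dots,a_d(p)\in W\}.$$
Locally each membership is $D-\rho$ equations, stating that the vector vanishes modulo $W$. We claim that $Z$ is smooth of dimension $\rho$ at $z^\circ=(p^\circ,L(p^\circ))$.

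Let $Z'$ be defined only by $s_{\lambda^\circ}(p),a_1(p),\dots,a_\rho(p)\in W$. These $(\rho+1)(D-\rho)$ equations have independent differentials at $z^\circ$:

- The equations for $a_1,\dots,a_\rho$ are independent when only $W$ varies, because these vectors form a basis of $W$.
- Since $s_{\lambda^\circ}(p^\circ)=0$, the differentials of the equations for $s_{\lambda^\circ}$ involve only $p$. They are independent because the derivative of $s_{\lambda^\circ}$ is invertible.

Thus near $z^\circ$ the space $Z'$ is a manifold of dimension $D+\rho(D-\rho)-(\rho+1)(D-\rho)=\rho$.

On $Z'$ near $z^\circ$, the vectors $a_1(p),\dots,a_\rho(p)$ are a basis of $W$. So
$$s_{\lambda^\circ}(p)=\sum_{i\le\rho}\mu_i\,a_i(p) \tag{4}$$
for an analytic function $\mu$ that vanishes at $z^\circ$. Pad $\mu$ with zeros to a vector in $\mathbb R^d$. Then (4) says that $p=p(\lambda^\circ+\mu)$. By the maximality of $\rho$ we get $L(p)=W$, so all the equations of $Z$ hold on $Z'$ near $z^\circ$.

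The equations of $Z'$ belong to the ideal of $Z$. Having independent differentials, they generate the ideal of all analytic germs that vanish on $Z'$. Hence $Z=Z'$ near $z^\circ$ as analytic spaces, which proves the claim. Moreover $(p,W)$ is an analytic function of $\mu$, so $\mu$ is a local coordinate system on $Z$.

**Step 3: a vector bundle.** Take a resolution $\pi:X\to Z$ and write $\pi(x)=(p_x,W_x)$. Replace $X$ by the connected component that contains the unique point $x^\circ$ over $z^\circ$. Then $X$ is a connected analytic $\rho$-manifold. Since $\mathrm{Gr}$ is compact, the map $x\mapsto p_x$ is proper. The spaces $W_x$ form a rank-$\rho$ vector bundle on $X$.

The set $E=\{x:\dim L(p_x)<\rho\}$ is closed. It lies in the zero set of the Gram determinant of $a_1(p_x),\dots,a_\rho(p_x)$. This determinant is analytic on the connected manifold $X$ and is nonzero at $x^\circ$. Hence $E$ is null in $X$. Outside $E$ we have $W_x=L(p_x)$.

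**Step 4: parity.** Fix any $y\in\mathcal P$. With $\Pi_W$ the orthogonal projection onto $W$, define sections
$$\sigma_t(x)=(1-t)\,s_{\lambda^\circ}(p_x)+t\,\Pi_{W_x}(p_x-y).$$
If $\sigma_t(x)=0$, then $\langle s_{\lambda^\circ}(p_x),p_x-y\rangle\le0$. This is clear for $t=0$. For $t>0$, take the inner product of $\sigma_t(x)$ with $s_{\lambda^\circ}(p_x)\in W_x$. By (A2) and properness, all zeros lie in one compact set.

A zero of $\sigma_0$ has $p_x=p^\circ$ by Step 1. This forces $W_x=L(p^\circ)$ and so $x=x^\circ$. In the coordinates $\mu$ and the frame $a_1,\dots,a_\rho$, equation (4) shows that $\sigma_0$ is the identity map. So this zero is transversal.

Therefore $\sigma_1$ has a zero $x$. At this point $s(p_x)\in W_x$ and $y-p_x\perp W_x$.

**Step 5: the exceptional set.** If $x\notin E$, then $p_x$ is the required point. This is guaranteed unless $y$ belongs to
$$\mathcal N=\mathcal P\cap\{p_x+z:\ x\in E,\ z\perp W_x\}.$$
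The pairs $(x,z)$ with $x\in X$ and $z\perp W_x$ form a manifold of dimension $\rho+(D-\rho)=D$. Those with $x\in E$ form a null subset of it. A smooth map between manifolds of equal dimension sends null sets to null sets, so $\mathcal N$ is null.

To see that $\mathcal N$ is closed in $\mathcal P$, let $y_k\in\mathcal N$ converge to $y\in\mathcal P$, with witnesses $x_k\in E$. Then $\langle s(p_{x_k}),p_{x_k}-y_k\rangle=0$. By (A2) and properness, a subsequence of the $x_k$ converges, and its limit is a witness for $y$.

Finally, if $\dim L$ is constant, then $E$ and $\mathcal N$ are empty. ∎

## C Proof of Theorem 2

**(a)** Put $a_i(p)=\Pi(\hat Q(p)f_i)$ and $s(p)=s_{\hat Q(p)}(p)$. These maps are analytic, and the $a_i$ are bounded.

Let $U$ be the uniform human. For every $Q$ with full support, $s_Q(U)=0$ because $\Pi Q=0$. By strict concavity, $s_Q$ has no other zero. Hence $U$ is the only zero of $s$. Since $s(p)=\Pi(\hat Q(p)\log(p/U))$, its derivative at $U$ is $z\mapsto\Pi(\hat Q(U)z/U)$. This is positive definite on $V$, which gives (A1).

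For any policy with $Q\ge c_0$ and any $p,y\in\mathcal P$,
$$\langle s_Q(p),p-y\rangle=\sum_\omega Qp\log p-\sum_\omega Qy\log p\ \ge\ -T\log|\mathcal H|+c_0\,(\min_\omega y)\log\frac1{\min_\omega p}. \tag{5}$$
With (2), this gives (A2). Apply Theorem 3 with $y=P^*$. By Lemma 1, the resulting $p$ equals $\hat P(\hat Q(p))$. So $\hat Q(p)$ is consistent.

**(b)** Choose $y_k\to P^*$ outside $\mathcal N$. Let $Q_k=\hat Q(p_k)$ be consistent for the human $y_k$, with estimate $p_k$. Let $p_k'$ be the estimate under $Q_k$ when the human is $P^*$.

By (1), we have $\langle s_{Q_k}(p_k),p_k-y_k\rangle=0$ and $\langle s_{Q_k}(p'_k),p'_k-P^*\rangle=0$. So by (5), both sequences stay in a compact subset of $\mathcal P$. The vectors $g_k=s_{Q_k}(p_k)-s_{Q_k}(p_k')$ are therefore bounded, and they lie in $L_{Q_k}$.

For $a,b\in(0,1]$ we have $(\log a-\log b)(a-b)\ge(a-b)^2$. Together with (1), this gives
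$$c_0|p_k-p_k'|^2\le\langle g_k,p_k-p_k'\rangle=\langle g_k,y_k-P^*\rangle\to0.$$
The action probabilities of $\hat Q$ are uniformly continuous on compact sets. Hence the distance between $Q_k=\hat Q(p_k)$ and $\Psi(Q_k)=\hat Q(p_k')$ tends to zero. ∎

## D Proof of Theorem 4

**(a)** Let $\mathcal H=\{0,1\}$, $\mathcal M=\{\pm1\}$ and $r=m_2(\frac18-h_2)$. The human draws $h_1$ uniformly and always plays $h_2=0$. For each value of $m_1$, take its indicator times each of
$$\mathbf 1\{h_1=1,h_2=0\},\qquad h_1m_2+\mathbf 1\{h_1=0,h_2=1\}.$$
The estimation problem separates over $m_1$, so fix its value.

Let $x$ be the mean of $m_2$ after $h_1=1$. Let $\nu$ be the joint law of $(h_1,h_2)$ under the model and the policy. The constraints are
$$\nu_{10}=\tfrac12,\qquad x\,\nu_{11}+\nu_{01}=0.$$
The causal entropy is at most the entropy of $\nu$, with equality exactly when $h_2$ ignores $m_2$. So the estimate ignores $m_2$ and maximizes the entropy of $\nu$. Let $b=\nu_{11}/(\frac12+\nu_{11})$. After $h_1=1$, the response has mean $x'=\tanh(\gamma(\frac18-b))$.

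If $x>0$, then $\nu_{11}=0$ and $x'=\tanh(\gamma/8)$. If $x\le0$, the first-order condition is
$$(1+|x|)\log(\nu_{00}/\nu_{11})=|x|\log|x|\le0.$$
Since $\nu_{00}=\frac12-(1+|x|)\nu_{11}$, we get $\nu_{11}\ge\frac16$, so $b\ge\frac14$ and $x'\le-\tanh(\gamma/8)$. In both cases each value of $h_1$ has positive estimated probability, so the response is well defined.

The required instance has these features and the reward $-r$. This leaves the estimate unchanged and negates $x'$. The response is then $-\tanh(\gamma/8)$ when $x>0$, and at least $\tanh(\gamma/8)$ when $x\le0$. It always differs from $x$ by at least $\tanh(\gamma/8)$, and the total variation distance is half this difference.

**(b)** Take the instance of Theorem 1 with $\theta=\frac14$. Replace the feature $m_2$ by the two features $m_2\mathbf 1\{m_1=i\}$, and use the reward $m_2(h_2-\frac15)$. The estimation problem separates over $m_1$. We use the notation of Appendix A.

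If $\Delta_i\neq0$, the estimate in branch $i$ is exact, so $b_{i0}=b_{i1}=\frac14>\frac15$. The $\eta$-greedy response then has $\Delta_i=0$.

If $\Delta_i=0$, then $a_i=\frac7{16}$, so $b_{i1}=\frac17<\frac15<\frac13=b_{i0}$. The response then has $\Delta_i\ne0$.

Both implications persist for nearby humans. In the first case the estimate remains exact. In the second it is the maximizer under the path constraints alone. That maximizer is jointly continuous in $P^*$ and $Q$, and $Q$ ranges over a compact set of policies with full support. ∎

## E Proof of Theorem 5

We pass through an intermediate problem. Identify $\mathbb R^2$ with $\mathbb C$.

A *sign system* has variables $w_1,w_2,x_1,\dots,x_J\in(-1,1)$. Let $w=(w_1,w_2)$ and $\zeta=w^2/|w|^2$, with $\zeta=1$ if $w=0$. The *signals* are
$$1,\quad \operatorname{Re}\zeta,\quad \operatorname{Im}\zeta,\quad \alpha_j=\frac{x_j^2}{1+x_j^2},\quad \beta_j=\frac{x_j}{1+x_j^2}.$$
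Each variable $\xi$ comes with a rational linear form $\ell_\xi$ in the signals. A *$c$-solution* is an assignment such that, for every variable $\xi$,
$$|\ell_\xi|>1\ \Longrightarrow\ \xi\operatorname{sgn}\ell_\xi\ge c.$$

### E.1 AREA simulates sign systems

**Lemma 2.** *Given a sign system and a rational $\delta>0$, one can build in polynomial time an instance with $\mathcal M=\{\pm1\}$ and the first three properties in Theorem 5, such that the following holds. Each variable $\xi$ is the mean of $m_2$ under $Q$ at its own history. The policy $\Psi(Q)$ depends only on these variables, and its mean $\xi'$ at that history satisfies*
$$\Big|\xi'-\tanh\frac{8\ell_\xi}{5+3\xi}\Big|\le\delta. \tag{6}$$

*Proof.* We first build a core instance with moves $h_1,m_2,h_2$ and unrestricted features. We then convert it to the required form.

Let $\kappa>0$ be a small rational. The notation $O(\cdot)$ is uniform in $Q$. It hides factors polynomial in $J$ and in the largest coefficient of the forms.

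*The core human.* There are $k=2J+3$ registers: one called $0$, and a pair $j',j''$ for each $j\in\{*,1,\dots,J\}$. The first response is a register with a sign. It equals $(i,\pm)$ with probability $(1\pm b_i^*)/(2k)$, where
$$b^*_0=b^*_{j'}=-\kappa,\qquad b^*_{j''}=0.$$
The second response $h_2$ is an independent fair sign.

The variable $\xi$ is the mean of $m_2$ after $h_1=(i(\xi),+)$. Here $i(x_j)=j'$, $i(w_2)=*'$ and $i(w_1)=*''$.

*First group of features.* Put $\chi_i=2k\,\mathbf 1\{h_1=(i,+)\}$. Take the indicator of each register, the functions $m_2\chi_{j'}-\chi_{j''}$ for $1\le j\le J$, and $m_2(\chi_{*'}-\chi_{*''})$.

A model matches these features exactly when it gives $(i,\pm)$ probability $(1\pm b_i)/(2k)$, with $d=b-b^*$ in the subspace
$$S=\{d:\ d_{j''}=x_jd_{j'}\ \ (1\le j\le J),\quad w_2d_{*'}=w_1d_{*''}\}.$$
The orthogonal projection $d^\circ$ of $-b^*$ onto $S$ is given by
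$$d^\circ_0=\kappa,\qquad(d^\circ_{j'},d^\circ_{j''})=\kappa(1-\alpha_j,\beta_j),\qquad(d^\circ_{*'},d^\circ_{*''})=\kappa\,\frac{1+\zeta}2.$$
This includes the case $w=0$. Every signal is therefore a fixed linear function of $d^\circ/\kappa$. Choose rational vectors $A_\xi$, independent of $\kappa$ and $Q$, with $\langle A_\xi,d^\circ\rangle=\kappa\ell_\xi$.

*Second group of features, and the reward.* Put
$$f_\xi=\frac{3+m_2}{2}\,h_2\,\chi_{i(\xi)}-\kappa\sum_iA_{\xi i}\chi_i,\qquad r=\frac{4}{3k\kappa^2}\sum_\xi f_\xi.$$
At the history of $\xi$, let $q=(1+\xi)/2$, and let $\mu^\pm$ be the model's mean of $h_2$ after $m_2=\pm1$. Matching $f_\xi$ means
$$(1+b_{i(\xi)})\big(2q\mu^++(1-q)\mu^-\big)=\kappa\langle A_\xi,d\rangle. \tag{7}$$

*The estimate.* Let $I(b)$ be the relative entropy of a sign with mean $b$ from a fair sign. Then $b^2/2\le I(b)\le b^2/2+b^4$ and $I'=\operatorname{artanh}$. The estimate minimizes
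$$\frac1k\sum_iI(b_i)+E\,I(\mu), \tag{8}$$
where $\mu$ is the model's conditional mean of $h_2$.

One feasible model takes $d=d^\circ$, solves (7) with $\mu^+=\mu^-=O(\kappa^2)$, and has $\mu=0$ elsewhere. For this model, (8) is at most $|b^*+d^\circ|^2/(2k)+O(\kappa^4)$. For any feasible model, (8) is at least
$$\frac{|b^*+d|^2}{2k}=\frac{|b^*+d^\circ|^2+|d-d^\circ|^2}{2k}.$$
Hence the estimate has $d=d^\circ+O(\kappa^2)$.

Given $d$, minimizing (8) subject to (7) gives $\mu^+=\tanh2\lambda$ and $\mu^-=\tanh\lambda$ for some $\lambda$. Since $|2q\mu^++(1-q)\mu^-|\ge|\tanh\lambda|$, equation (7) gives $\lambda=O(\kappa^2)$. It then gives
$$(1+3q)\lambda=\kappa^2\ell_\xi+O(\kappa^3).$$
So the estimated reward of $m_2=+1$ exceeds that of $m_2=-1$ by
$$\frac{8}{3\kappa^2}(2\mu^+-\mu^-)=\frac{8\ell_\xi}{1+3q}+O(\kappa)=\frac{16\,\ell_\xi}{5+3\xi}+O(\kappa). \tag{9}$$
The mean of the response is the hyperbolic tangent of half this difference.

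*Conversion.* Let $Y$ be the set of core first responses, and let $\mathcal H=Y\times\{\pm1\}$. Call $(h_1,h_2)$ *matched* if $h_1=(y,+1)$ and $h_2=(y,s)$ for the same $y$. Such a pair represents the core responses $(y,s)$.

The new human ignores the machine. It gives each matched pair $1-\kappa$ times its core probability, and spreads mass $\kappa$ evenly over all other pairs. So it has full support.

Call a path *live* if $m_1=+1$ and $(h_1,h_2)$ is matched. The new features are:

- the indicator of each path that is not live;
- each core feature, and the core reward, read as a function of $m_2$ and $h_2=(y,s)$.

Features of the first kind are path-based, and those of the second are decomposable. The new reward is the core reward read in the same way.

The feasible models agree with the true human off the live paths. On the live paths they are exactly the vectors $(1-\kappa)P$, with $P$ a feasible core model. Their causal entropy is an increasing affine function of that of $P$. So the estimate corresponds to the core estimate, and it depends only on the variables.

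At the history of $\xi$, the continuation is live with probability $1-O(\kappa)$, the same for both actions. On other continuations, the law of $h_2=(y',s)$ does not depend on $m_2$, and $s$ is fair given $y'$. These continuations contribute nothing to the reward difference. Thus (9) still holds. A sufficiently small $\kappa$ of polynomial bit length gives (6). ∎

### E.2 Sign systems are PPA-hard

In 2D-Tucker, a circuit labels the grid $[n]^2$ with $\{\pm1,\pm2\}$, and antipodal boundary points receive opposite labels. The task is to find two points at $\ell_\infty$-distance at most one with opposite labels. This problem is PPA-complete [15]. Below, "poly" means polynomial in the size of the Tucker instance.

**Lemma 3.** *For each fixed rational $c\in(0,1)$, 2D-Tucker reduces in polynomial time to finding a $c$-solution of a sign system.*

*Proof.* **Step 1: a vector field on the Möbius band.** Place the grid evenly on the square $[-1,1]^2$. Read the labels as $\pm(1,0)$ and $\pm(0,1)$, and let $\phi$ be their bilinear interpolation. Then $|\phi|\le1$, the map $\phi$ is $O(n)$-Lipschitz, and it is odd on the boundary.

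On a cell with no opposite labels, $|\phi|\ge1/\sqrt2$. So it suffices to find $z$ with $|\phi(z)|<1/\sqrt2$. We may assume that $z=0$ is not such a point.

For $t\ge0$ and a unit complex number $e$, put
$$G(t,e)=-\frac{e}{\phi(0)}\ \phi\Big((1-t)_+\frac{e}{\|e\|_\infty}\Big).$$
Oddness gives $G(0,e)=G(0,-e)$. So the rule $G(-t,-e)=G(t,e)$ extends $G$ to an $O(n)$-Lipschitz function for all real $t$. For $|t|\ge1$ we have $G(t,e)=-te/|t|$.

Given $v\in\mathbb C$ and $|\zeta|=1$, let $e$ be a square root of $\zeta$ and let $t=\operatorname{Re}(v\bar e)$. Put
$$g(v,\zeta)=G(t,e),\qquad\nu(v,\zeta)=v-te.$$
Neither depends on the choice of root. Extend $\Phi=(g,\nu)$ to all $\zeta$ by positive homogeneity of degree one in $\zeta$. On the box $[-2/c,2/c]^4$, the map $\Phi$ is $O(n)$-Lipschitz and can be evaluated to any given precision in polynomial time.

**Step 2: a program for $\Phi$.** Let $\tau=c/10$. We construct a program of polynomial size with values $u_3,\dots,u_J$. Each $u_j$ is a rational affine function of the four inputs and of $u_l,u_l^2$ for $l<j$. On the box, all values are bounded by some $R=2^{\rm poly}$, and four of them approximate the coordinates of $\Phi$ within $\tau$.

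First allow affine gates and absolute value gates, and hence maxima and minima. We use the median construction of [18]. Choose a dyadic mesh $\Delta$ that is a sufficiently small multiple of $\tau/n$. Shift the input by $(i\Delta/9)(1,1,1,1)$ for $i=0,\dots,8$.

In each coordinate, at most one shift is within $\Delta/20$ of a mesh value. So at least five shifts are that far from the mesh in every coordinate. For these shifts, clipped affine ramps extract the binary digits of the mesh cell exactly. A simulated Boolean circuit then returns $\Phi$ within $\tau/2$. The coordinatewise median of the nine results has the same accuracy. In this circuit, all values and all error amplification factors are at most $2^{\rm poly}$.

Next remove the absolute values. For $|a|\le R'$, put $s_0=a/R'$ and $s_{i+1}=s_i(3-s_i^2)/2$. The iteration preserves the sign and the interval $[-1,1]$. Each step multiplies $|s|/(1-|s|)$ by at least $3/2$. Hence
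$$\big||a|-as_i\big|\le R'(2/3)^i.$$
Take $R'$ larger by one than the bound on the values of the circuit. Then polynomially many steps per gate keep the total added error below $\tau/2$. Products reduce to squares by $4ab=(a+b)^2-(a-b)^2$.

**Step 3: the sign system.** The inputs are $v=(4/c)(\beta_1,\beta_2)$ and $\zeta$. They always lie in the box.

For $j\ge3$ and a small $\sigma>0$, represent $u_j$ by $\hat u_j=\beta_j/\sigma$, and its square by $\alpha_j/\sigma^2$. Since $\alpha_j-\beta_j^2=\alpha_j^2\le4\beta_j^4$, we have
$$|\alpha_j/\sigma^2-\hat u_j^2|\le4\sigma^2\hat u_j^4.$$
Let $B_j$ be the affine expression for $u_j$, evaluated on these representatives. Set $\ell_{x_j}=(B_j-\hat u_j)/\sigma$.

Let $\hat g$ and $\hat\nu$ be the representatives of the outputs. For $i=1,2$, set $\ell_{x_i}=\hat g_i/\tau$ and $\ell_{w_i}=\hat\nu_i/\tau$.

**Step 4: decoding.** Take a $c$-solution, with $\sigma<c/(2R+2)$. If $|B_j|\le R+1$, then $|\hat u_j-B_j|\le\sigma$. Indeed, $B_j>\hat u_j+\sigma$ would force $x_j\ge c$ and so $\hat u_j\ge c/(2\sigma)>B_j$. The other sign is symmetric.

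While earlier errors are at most one, each step of the program multiplies them by at most $2^{\rm poly}$ and adds at most $2^{\rm poly}\sigma$. By induction, a suitable $\sigma=2^{-\rm poly}$ gives $|\hat u_j-u_j|\le\tau$ for all $j$. So $\hat g$ and $\hat\nu$ are within $2\tau$ of $g$ and $\nu$ in each coordinate. Consequently
$$|g_i|>3\tau\ \Rightarrow\ v_i\operatorname{sgn}g_i\ge2,\qquad|\nu_i|>3\tau\ \Rightarrow\ w_i\operatorname{sgn}\nu_i\ge c. \tag{10}$$

The vector $w$ is a real multiple of $e$, and $\nu\perp e$. Hence $w_1\nu_1+w_2\nu_2=0$. By (10), each term is at least $-3\tau$, and a term with $|\nu_i|>3\tau/c$ would exceed $3\tau$. Therefore $|\nu_i|\le3\tau/c=0.3$ for both $i$.

Suppose $|g_i|>3\tau$. By (10), the coordinate $(te)_i=v_i-\nu_i$ has the sign of $g_i$ and modulus greater than one. Then $|t|>1$, so $g=-te/|t|$, and $g_i$ has the opposite sign. This is a contradiction.

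Thus $|g|\le3\sqrt2\,\tau<1/2$. Since $|\phi(0)|\le1$, one of the two points $z=\pm(1-|t|)_+\,e/\|e\|_\infty$ has $|\phi(z)|<1/2$. Computing both to within a small multiple of $1/n$ locates a Tucker solution. ∎

### E.3 Completing the proof

Fix rationals $0<c\le\frac12-\varepsilon$ and $0<\delta\le\min(c/2,\varepsilon/4)$. Fix an integer $K$ with $\tanh K\ge1-c/2$. Take the system of Lemma 3, and apply Lemma 2 to the forms $K\ell_\xi$.

*Hardness.* An $\varepsilon$-consistent policy has $|\xi-\xi'|\le2\varepsilon\le1-2c$. Note that $8/(5+3\xi)\ge1$. If $\ell_\xi>1$, then (6) gives $\xi'\ge\tanh K-\delta\ge1-c$, so $\xi\ge c$. The case $\ell_\xi<-1$ is symmetric. The policy therefore gives a $c$-solution, and hence a Tucker solution.

*Short solutions.* Put $F_\xi=\tanh(8K\ell_\xi/(5+3\xi))$. By Theorem 2(b) there is a $\delta$-consistent policy. Its variables satisfy $|\xi-F_\xi|\le3\delta$.

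If $|w|<\delta$, move $w$ outward to modulus $\delta$, keeping $\zeta$ fixed. No signal changes. For fixed $\ell_\xi$, the function $F_\xi$ is 1-Lipschitz in $\xi$, because $|u|\operatorname{sech}^2u<\frac12$ for all $u$. So now $|\xi-F_\xi|\le5\delta$.

Near this point the signals are $O(1/\delta)$-Lipschitz. Rounding the variables toward zero to polynomially many bits keeps $|\xi-F_\xi|\le6\delta$. By (6), $|\xi-\xi'|\le7\delta\le2\varepsilon$.

At all other histories, use a rounding of $\Psi(Q)$ with full support. This does not change $\Psi(Q)$, which depends only on the variables. The result is an $\varepsilon$-consistent policy of polynomial bit length. ∎
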